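# Minimax Rates for Constrained Exploration in Continuous Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained maximum-entropy exploration seeks a policy whose occupancy measure is as spread out as safety or imitation requirements allow. For finite Markov decision processes, Wolf, Fatkhullin and He (2026) prove a last-iterate guarantee with $\widetilde O(\epsilon^{-6})$ rollouts and leave continuous spaces open. We determine the sample complexity of the continuous problem. Suppose the transition density is $\alpha$-Hölder in the state-action pair and $\sigma$-Hölder in the next state. Under strong duality, the minimax complexity is

$$\widetilde\Theta\Big(\epsilon^{-2}+\epsilon^{-1-\frac{d_{\mathcal S}+d_{\mathcal A}}{2\alpha}}+\epsilon^{-1-\frac{d_{\mathcal S}}{\sigma}}\Big),$$

where $d_{\mathcal S}$ and $d_{\mathcal A}$ are the state and action dimensions. Without constraints, the first term disappears. The rate is attained by the last iterate of a model-free, on-policy method with polylogarithmically many policy updates. It needs no coverage assumption, invertible parametrization or smooth constraint. From a strictly feasible start, the same rate is attained while every executed policy is feasible. The lower bound holds even with a simulator.

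## 1 Introduction

An agent without rewards can explore by maximizing the entropy of its occupancy measure (Hazan et al., 2019). On a physical system it must also respect cost budgets or stay near a reference behavior, and it must deliver one policy that meets these requirements.

Wolf et al. (2026) obtain such a policy with a quadratic-penalty policy gradient method. Their $\widetilde O(\epsilon^{-6})$ bound concerns finite spaces. It assumes that the parameter-to-occupancy map has a Lipschitz inverse, which they verify when the initial distribution already covers every state. Their continuous-control experiments lie outside this theory. They name continuous spaces, non-smooth constraints and better sample complexity as open directions.

The continuous problem has three main difficulties. The entropy gradient $-\log\lambda$ is unbounded and has to be estimated nonparametrically. The current policy may rarely visit the regions that matter to the optimal one. Finally, an optimal rate requires the estimation errors to enter the analysis squared, although the constraint must be enforced to first order.

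**Contributions.**

**(C1)** We introduce the Optimistic Exact Penalty (OEP) method. On general state spaces, it reduces constrained exploration to on-policy density estimation, regression and mean estimation. Its last iterate converges linearly up to statistical error, and the first two errors enter squared (Theorem 5.2).

**(C2)** For Hölder dynamics we obtain the rate in the abstract (Theorem 5.5), also with feasibility throughout training (Corollary 5.6). If $2\alpha\ge d_{\mathcal S}+d_{\mathcal A}$ and $\sigma\ge d_{\mathcal S}$, the rate is $\widetilde O(\epsilon^{-2})$.

**(C3)** We prove that each of the three terms is necessary (Theorem 6.1). To our knowledge, this is the first minimax characterization of maximum-entropy exploration in continuous spaces, with or without constraints.

## 2 Related Work

**Entropy Maximization.** Tiapkin et al. (2023) obtain $\widetilde O(\epsilon^{-2})$ for unconstrained visitation entropy in finite MDPs, and $\widetilde O(\epsilon^{-1})$ for the additive trajectory entropy. We use their view of entropy as the least log-loss of a density forecast. Han et al. (2020) find the exponent $1+d_{\mathcal S}/\sigma$ for *estimating* the entropy of one density, for $\sigma\le2$. We show that it also governs *maximizing* entropy.

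**Convex and Constrained Reinforcement Learning.** Ying et al. (2025) give ergodic guarantees for constrained convex MDPs. Barakat et al. (2025) fit occupancy measures by maximum likelihood and assume an invertible parametrization for global optimality. Lin et al. (2026) reach $\widetilde O(\epsilon^{-2})$, up to a projection error, for smooth unconstrained utilities in linear MDPs, with a mixture of policies as output. For linear objectives and constraints, Tran et al. (2026) obtain last-iterate rates of order $\epsilon^{-6}$ with function approximation. Ni and Kamgarpour (2025) keep all iterates feasible using a log-barrier.

**Nonparametric Reinforcement Learning.** With a simulator, maximizing one reward under smoothness $\alpha$ has optimal complexity $\epsilon^{-2-(d_{\mathcal S}+d_{\mathcal A})/\alpha}$ (Maran et al., 2024). For $\sigma=\alpha$ our exponent is strictly smaller.

**Techniques We Build On.** Optimistic evaluation from fresh on-policy data is due to Liu et al. (2023). Our multiplier step resembles constrained policy optimization (Achiam et al., 2017), and our critic uses the monotonicity device of Sidford et al. (2018). Cen et al. (2022) and Lan (2023) prove linear convergence under policy regularization. Zhao et al. (2025) show that optimism and KL regularization together give squared errors for additive rewards. Our new step is Proposition B.1, which obtains these effects for a non-additive objective under a non-smooth penalty. One lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2016).

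## 3 Preliminaries

**Notation.** The spaces $\mathcal S$ and $\mathcal A$ are standard Borel and carry reference probability measures, which are uniform on cubes and on finite sets. All densities and integrals refer to these measures. We write $\langle g,\lambda\rangle=\int g\lambda$, $\|g\|_\lambda^2=\langle g^2,\lambda\rangle$ and $\mathrm{Hel}^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2$.

A function on a cube is in $C^\alpha(L)$ if its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**Markov Decision Process (MDP).** The transition density $p(s'|s,a)\le L$ and the initial density $\mu_0\le L$ are unknown, and either may vanish. The discount is $\gamma\in(0,1)$, and $\Gamma=1/(1-\gamma)$. A policy is a conditional density $\pi(a|s)$. We set

$$(PV)(s,a)=\int p(s'|s,a)V(s')\,ds',\qquad(\mathbb E_\pi g)(s)=\int\pi(a|s)g(s,a)\,da.$$

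**Occupancy Measure.** The normalized discounted state and state-action occupancy densities satisfy

$$\mu^\pi=(1-\gamma)\mu_0+\gamma\int p(\cdot|x)\lambda^\pi(x)\,dx,\qquad\lambda^\pi(s,a)=\mu^\pi(s)\pi(a|s).\tag{1}$$

In particular $\mu^\pi\le L$. Since (1) characterizes occupancy densities and is linear in $\lambda^\pi$, they form a convex set. The entropy is $\mathcal H(\lambda)=-\int\lambda\log\lambda\le0$, and we only consider policies for which it is finite.

A *rollout* runs $\pi$ from $\mu_0$ and stops after each transition with probability $1-\gamma$. Its mean length is $\Gamma$, and its last transition $(s,a,s')$ has $(s,a)\sim\lambda^\pi$. A *batch* consists of $B$ such independent transitions.

## 4 Problem Formulation

Given known measurable costs $|c_i|\le1$, weights $w_i\in[0,1]$ and budgets $b_i$, we study

$$\mathcal H^*=\sup_\pi\ \mathcal H(\lambda^\pi)\quad\text{s.t.}\quad\mathcal R(\lambda^\pi):=\max_{1\le i\le m}\big\{\langle c_i,\lambda^\pi\rangle-w_i\mathcal H(\lambda^\pi)-b_i\big\}\le0.\tag{CME}$$

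We assume that a feasible policy exists, which forces $b_i\ge-1$. A policy is *$(\epsilon,\epsilon)$-optimal* if $|\mathcal H(\lambda^\pi)-\mathcal H^*|\le\epsilon$ and $\mathcal R(\lambda^\pi)\le\epsilon$. Our bounds are polylogarithmic in $m$, so they cover the following examples.

- **(Cumulative costs)** Take $w_i=0$.
- **(Imitation)** We have $\mathrm{KL}(\lambda\|\lambda_{\rm ref})=\langle-\log\lambda_{\rm ref},\lambda\rangle-\mathcal H(\lambda)$. After rescaling, this has the required form whenever $\log\lambda_{\rm ref}$ is known and bounded.
- **(Non-smooth convex constraints)** Consider a convex $1$-Lipschitz function of $\langle c,\lambda\rangle$, where $c$ takes values in the unit ball of a norm on $\mathbb R^r$. Its tangents at the points of a $\zeta/2$-net approximate it from below within $\zeta$, with $\log m\le r\log(1+4/\zeta)$. This changes the penalty (PEN) below by at most $\beta\zeta$, which is negligible for $\zeta\ll\epsilon/\beta^2$.

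## 5 Optimistic Exact Penalty Method

Fix $\beta\ge1$. Put $c_0=w_0=b_0=0$ and $\tau_i=1+\beta w_i\in[1,2\beta]$. We maximize

$$\Phi(\lambda)=\mathcal H(\lambda)-\beta[\mathcal R(\lambda)]_+=\min_{0\le i\le m}f_i(\lambda),\qquad f_i(\lambda)=\tau_i\mathcal H(\lambda)-\beta\langle c_i,\lambda\rangle+\beta b_i.\tag{PEN}$$

Let $\Phi^*=\sup_\pi\Phi(\lambda^\pi)$. For a probability vector $y$ on $\{0,\dots,m\}$, a subscript $y$ denotes the average, as in $b_y=\sum_iy_ib_i$.

The method calls two supervised estimators, which we construct in Appendix C.

**Assumption 5.1 (Estimators).** There are $\ell\ge\max\{1,\log L\}$ and a partition of $\mathcal A$ into at most $e^\ell$ cells of equal measure, such that the following hold for a batch from any policy $\pi$.

- *(Density)* $\mathsf{Den}$ returns a density $q$ on $\mathcal S$ with $|\log q|\le\ell$. With probability $1-\delta_0$, we have $\mathrm{Hel}^2(\mu^\pi,q)\le\varepsilon_{\rm den}$.
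- *(Regression)* For any fixed $|V|\le1$, $\mathsf{Reg}(V)$ returns a function $W(s,a)$ that is constant in $a$ on each cell. With probability $1-\delta_0$, we have $W\ge PV$ everywhere and $\|W-PV\|_{\lambda^\pi}^2\le\varepsilon_{\rm reg}$. We take $\varepsilon_{\rm reg}\ge1/B$.

Both errors are measured under the policy that generated the data. Define

$$U=9\Gamma\beta^2\ell,\qquad G=7\beta U,\qquad\eta=\frac1{8\Gamma G^2},\qquad T=\lceil\Gamma\log B\rceil.$$

> **Algorithm 1 (OEP).** Start from any $\pi^{(0)}$ with $|\log\pi^{(0)}|\le\ell$. For $k=0,\dots,N-1$, draw $T+2$ fresh batches from $\pi=\pi^{(k)}$ and do the following, with $i=0,\dots,m$.
>
> 1. **Pseudo-rewards.** Compute $q$ by $\mathsf{Den}$ on the first batch. Set $u_i=-\beta c_i-\tau_i\log(q\pi)$.
> 2. **Critics.** Set $W_i\equiv U$. On each of the next $T$ batches, update
> $$W_i\leftarrow\max\Big\{-U,\ \min\big\{W_i,\ U\cdot\mathsf{Reg}\big(\mathbb E_\pi[u_i+\gamma W_i]/U\big)\big\}\Big\}.$$
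> Then set $V_i=\mathbb E_\pi[u_i+\gamma W_i]$ and $A_i=u_i+\gamma W_i-V_i$.
> 3. **Multiplier.** On the last batch, choose a probability vector $y$ minimizing the convex function
> $$\frac1B\sum_{j=1}^B\Big[u_y(s_j,a_j)+\beta b_y+\frac1\eta\log\big(\mathbb E_\pi e^{\eta A_y}\big)(s_j)\Big].$$
> 4. **Policy.** Set $\pi^{(k+1)}=\pi_y:=\pi e^{\eta A_y}/\mathbb E_\pi e^{\eta A_y}$.
>
> **Return** $\pi^{(N)}$.

The output is a single stationary softmax policy. Its logits are a linear combination of $\log\pi^{(0)}$, the costs and the fitted critics. We count samples, and we treat the convex programs and the integrals over actions as computed exactly.

### 5.1 Theoretical Analysis

The first result needs no constraint qualification. Write $\lambda^{(k)}$ for the occupancy density of $\pi^{(k)}$.

**Theorem 5.2 (Linear convergence for (PEN)).** Let Assumption 5.1 hold and set

$$\Delta=3\Gamma^3G^2\varepsilon_{\rm reg}+G\varepsilon_{\rm den}+26G\sqrt{\log(8(m+1)/\delta_0)/B},$$

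omitting the last term if $m=0$. With probability at least $1-N((m+1)T+2)\delta_0$,

$$\Phi^*-\Phi(\lambda^{(N)})\le8\Gamma G^2\big(Ge^{-\eta N/2}+2\Delta\big),\tag{2}$$

and $\Phi(\lambda^{(k+1)})\ge\Phi(\lambda^{(k)})-\Delta$ for every $k<N$.

The proof is in Appendix B. Its main point is that the critic's error has a known sign. Its effect on a comparator policy is therefore at most its on-policy mean square plus a KL divergence, and the curvature of the entropy absorbs that divergence. Step 3 handles the kink of the penalty, which allows both $\beta$ and $1/\eta$ to stay polylogarithmic in $1/\epsilon$.

**Assumption 5.3 (Strong Duality).** For a known $\bar\nu$ there is $\nu^*\in[0,\bar\nu]$ such that $\mathcal H(\lambda^\pi)-\nu^*\mathcal R(\lambda^\pi)\le\mathcal H^*$ for all $\pi$.

This is the duality condition of Wolf et al. (2026). It does not require a strictly feasible policy.

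### 5.2 Sample Complexity Analysis

**Assumption 5.4 (Hölder Dynamics).** We have $\mathcal S=[0,1]^{d_{\mathcal S}}$ and $\mathcal A=[0,1]^{d_{\mathcal A}}$ with $d_{\mathcal S},d_{\mathcal A}\ge1$. For known $\alpha,\sigma,L>0$, every $p(s'|\cdot)$ is in $C^\alpha(L)$, while $\mu_0$ and every $p(\cdot|s,a)$ are in $C^\sigma(L)$.

Put $d=d_{\mathcal S}+d_{\mathcal A}$. From here on, $\widetilde O$ hides powers of $\log((m+2)/(\epsilon\delta))$, polynomials in $\Gamma$ and $\beta$, and constants depending on $L,d,\alpha,\sigma$.

**Theorem 5.5 (Upper bound).** Under Assumptions 5.3 and 5.4, OEP with $\beta=\bar\nu+1$ returns an $(\epsilon,\epsilon)$-optimal policy with probability $1-\delta$. It uses $N=\widetilde O(1)$ policy updates and

$$\widetilde O\big(\epsilon^{-2}+\epsilon^{-1-d/(2\alpha)}+\epsilon^{-1-d_{\mathcal S}/\sigma}\big)\tag{3}$$

rollouts. Without constraints, the term $\epsilon^{-2}$ can be dropped.

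**Corollary 5.6 (Feasibility throughout training).** Let Assumption 5.4 hold. Suppose $\mathcal R(\lambda^{(0)})\le-\xi$ and $|\log\pi^{(0)}|\le\ell_0$, for known $\xi\in(0,1]$ and $\ell_0\ge\max\{1,\log L\}$. Run OEP in stages with $\beta=16\ell_0/\xi$, using the budgets $b_i-2^{-j}\xi$ in stage $j$. With the number of rollouts in (3) and probability $1-\delta$, every iterate is feasible and the last has entropy at least $\mathcal H^*-\epsilon$.

Both statements are proved in Appendix C.

**Remark 5.7 (Finite MDPs).** In a finite MDP, Lemmas C.1 and C.2 apply with one block per state-action pair and with the space of all functions on $\mathcal S$. They give $\widetilde O(\epsilon^{-2}+|\mathcal S||\mathcal A|\epsilon^{-1})$ rollouts, up to logarithms of $|\mathcal S||\mathcal A|$. By the last example of Section 4, every Lipschitz convex constraint on an MDP of fixed size then has rate $\widetilde O(\epsilon^{-2})$ under strong duality. Unlike the method of Wolf et al. (2026), OEP builds its own softmax class and does not optimize within a prescribed one.

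## 6 Lower Bounds

Now let the learner know $\mu_0$ and draw $s'\sim p(\cdot|s,a)$ at $n$ adaptively chosen pairs. Such a learner can simulate rollouts.

**Theorem 6.1 (Lower bound).** Fix $\gamma,\alpha,\sigma$ and the dimensions, and let $L,\bar\nu$ be sufficiently large constants. Suppose a learner returns an $(\epsilon,\epsilon)$-optimal policy with probability at least $3/4$ on every instance with one linear constraint that satisfies Assumptions 5.3 and 5.4. Then, for some $c>0$ and all small $\epsilon$,

$$n\ge c\max\Big\{\epsilon^{-2},\ \ \epsilon^{-1-d/(2\alpha)},\ \ \big(\epsilon\log^3\tfrac1\epsilon\big)^{-1-d_{\mathcal S}/\sigma}\Big\}.$$

The last two bounds also hold without constraints.

Appendix D gives one construction for each term. The learner must, respectively, locate the constraint boundary, learn the effect of its actions, and compare the fine structure of two rarely visited regions. Rollouts have mean length $\Gamma$, so Theorems 5.5 and 6.1 match up to logarithmic factors.

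## 7 Concluding Remarks & Future Work

In smooth continuous MDPs, constrained exploration costs as much as the hardest of three supervised tasks: estimating a mean to accuracy $\epsilon$, and estimating a regression function and a density to accuracy $\sqrt\epsilon$. Neither the lack of a simulator nor feasibility during training changes the exponent.

Our bounds are sharp in $\epsilon$ only. The optimal dependence on $\Gamma$ and $\bar\nu$ remains open, as do adaptation to unknown smoothness and the rate without a bounded multiplier.

## Appendix A. Useful Technical Lemmas

For densities $\lambda,\lambda'$ and bounded $g$, with $\mathrm{Hel}=\mathrm{Hel}(\lambda,\lambda')$, we use

$$\langle g,\lambda'\rangle\le\mathrm{KL}(\lambda'\|\lambda)+\langle e^g-1,\lambda\rangle,\tag{4}$$

$$\mathrm{Hel}^2\le\mathrm{KL}(\lambda'\|\lambda)\le\big(2+\log\|\lambda'/\lambda\|_\infty\big)\mathrm{Hel}^2,\tag{5}$$

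$$|\langle g,\lambda'-\lambda\rangle|\le\|g\|_\infty\mathrm{Hel}^2+2\|g\|_\lambda\mathrm{Hel}.\tag{6}$$

Inequality (4) follows from the Donsker–Varadhan formula, and (5) is Lemma 5 of Birgé and Massart (1998). For (6), write $\lambda'-\lambda=v^2+2v\sqrt\lambda$ with $v=\sqrt{\lambda'}-\sqrt\lambda$ and apply Cauchy–Schwarz.

Let $D(\pi'\|\pi)=\langle\log(\pi'/\pi),\lambda^{\pi'}\rangle$. Joint convexity, data processing and the chain rule along trajectories give

$$\mathrm{KL}(\lambda^{\pi'}\|\lambda^\pi)\le(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j\le t}\mathbb E\Big[\log\frac{\pi'(a_j|s_j)}{\pi(a_j|s_j)}\Big]=\Gamma D(\pi'\|\pi),\tag{7}$$

where the trajectory follows $\pi'$.

Call a policy *regular* if $\pi\propto\exp(\psi_1+\psi_2)$, where $|\psi_1|\le\beta\ell$, $|\psi_2|\le U$, and $\psi_2$ is constant in $a$ on each cell. The initial policy is regular. The next three lemmas concern one iteration from a regular $\pi$, with $\lambda=\lambda^\pi$ and $\mu=\mu^\pi$.

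**Lemma A.1 (Uniform bounds).** We have $|\log\pi|\le3U$ and $|u_i|,|A_i|\le G$. If $|W|\le U$, then $|\mathbb E_\pi[u_i+\gamma W]|\le U$. The next iterate is regular.

*Proof.* Restricting the normalizing integral to the cell of $a$ gives $\log\pi\le\ell+2\beta\ell$. Also $\log\pi\ge-2\beta\ell-2U$. Hence $|\log\pi|\le3U$ and

$$|u_i|\le\beta+2\beta(\ell+2\beta\ell+2U)\le5\beta U.$$

Since $0\le\mathbb E_\pi\log\pi\le3\beta\ell$, we have $|\mathbb E_\pi u_i|\le9\beta^2\ell=(1-\gamma)U$. This proves the claim about $W$, and it gives $|A_i|\le5\beta U+2U\le G$.

Up to a function of $s$, the logits of the next iterate are the sum of

$$(1-\eta\tau_y)\psi_1-\eta\beta c_y\qquad\text{and}\qquad(1-\eta\tau_y)\psi_2+\eta\gamma W_y.$$

These satisfy the required conditions because $0\le1-\eta\tau_y\le1-\eta$. ∎

**Lemma A.2 (Critic error).** If all calls to $\mathsf{Reg}$ succeed, then $e_i:=\gamma(W_i-PV_i)$ satisfies $0\le e_i\le G$ and $\|e_i\|_\lambda^2\le\Gamma^2G^2\varepsilon_{\rm reg}$.

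*Proof.* The map $\mathcal TW=P\mathbb E_\pi[u_i+\gamma W]$ is monotone. By Lemma A.1, $0\le W-\mathcal TW\le2U$ for the initial $W\equiv U$.

Suppose $W\ge\mathcal TW$, and let $\widetilde W\ge\mathcal TW\ge-U$ be the rescaled output of $\mathsf{Reg}$. The update is $W'=\min\{W,\widetilde W\}$, so $\mathcal TW\le W'\le W$. Therefore

$$0\le W'-\mathcal TW'\le(\widetilde W-\mathcal TW)+\gamma P\mathbb E_\pi[W-\mathcal TW].$$

By Jensen's inequality and (1), $\|\gamma P\mathbb E_\pi g\|_\lambda^2\le\gamma^2\langle P\mathbb E_\pi g^2,\lambda\rangle\le\gamma\|g\|_\lambda^2$. After $T$ updates, using $\gamma^T\le1/B\le\varepsilon_{\rm reg}$,

$$\|e_i\|_\lambda\le\frac{U\sqrt{\varepsilon_{\rm reg}}}{1-\sqrt\gamma}+2U\gamma^{T/2}\le4\Gamma U\sqrt{\varepsilon_{\rm reg}}.$$

Finally $e_i\le2U$ and $4U\le G$. ∎

**Lemma A.3 (Multiplier error).** Let $J_i=\langle u_i,\lambda\rangle+\beta b_i$ and $\Psi_i=J_i+\langle\mathbb E_{\pi_y}A_i,\mu\rangle$, where $y$ is chosen in Step 3. With probability $1-\delta_0$,

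$$\Psi_y\le\min_i\Psi_i+\varepsilon_{\rm mc},\qquad\varepsilon_{\rm mc}=26G\sqrt{\iota/B},\quad\iota=\log(8(m+1)/\delta_0).$$

If $m=0$, this holds with $\varepsilon_{\rm mc}=0$.

*Proof.* The case $m=0$ is trivial. Otherwise condition on the earlier batches. The $i$-th partial derivative of the objective in Step 3 is the empirical version $\widehat\Psi_i$ of $\Psi_i$. Optimality over the simplex gives $\widehat\Psi_y\le\min_i\widehat\Psi_i$. It thus suffices to show $|\widehat\Psi_i-\Psi_i|\le\varepsilon_{\rm mc}/2$ uniformly in $i$ and $y$.

Expanding the exponentials and the geometric series gives

$$\mathbb E_{\pi_y}A_i=\frac{\mathbb E_\pi[A_ie^{\eta A_y}]}{1+\mathbb E_\pi[e^{\eta A_y}-1]}=\sum_{t\ge0}\ \sum_{j_1,\dots,j_t}y_{j_1}\cdots y_{j_t}\,g_{i,j_1,\dots,j_t}(s).$$

The coefficient functions do not depend on $y$. Replacing every $A_j$ by $G$ and every sign by $+$ shows that those of order $t$ are bounded by $a_t$, where

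$$\sum_ta_tz^t=\frac{Ge^{\eta Gz}}{2-e^{\eta Gz}}.$$

Since $\eta G\le1/8$, taking $z=2$ gives $a_t\le2^{1-t}G$.

Apply Hoeffding's inequality to each of the $(m+1)^{t+1}$ functions of order $t$, with failure probability $\delta_0(4(m+1))^{-t-1}$. Each deviation is at most $a_t\sqrt{2(t+1)\iota/B}$. The deviations of the $u_i$ are at most $G\sqrt{2\iota/B}$, except with probability $\delta_0/4$. The total failure probability is below $\delta_0$.

The weights $y_{j_1}\cdots y_{j_t}$ sum to one for each $t$, and $\sum_ta_t\sqrt{t+1}\le8G$. The total deviation is therefore at most $9G\sqrt{2\iota/B}\le\varepsilon_{\rm mc}/2$. ∎

## Appendix B. Convergence for (PEN)

**Proposition B.1 (One step).** Let $\pi$ be regular and let $\pi^+=\pi_y$ have occupancy $\lambda^+$. Suppose the estimators succeed and the event of Lemma A.3 holds. Then every policy $\pi^\circ$, with occupancy $\lambda^\circ$, satisfies

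$$\Phi(\lambda^\circ)-\Phi(\lambda^+)\le\Big(\frac1\eta-\frac12\Big)D(\pi^\circ\|\pi)-\frac1\eta D(\pi^\circ\|\pi^+)+\Delta.$$

*Proof.* Denote the two divergences by $D$ and $D^+$. By Lemma A.1, each is at most $3U-\mathcal H(\lambda^\circ)<\infty$. Put $E=\Gamma^2G^2\varepsilon_{\rm reg}$.

**(1) An exact expansion.** We have $A_i=u_i+e_i+\gamma PV_i-V_i$ and $\langle A_i,\lambda\rangle=0$. By (1), $\langle\gamma PV_i-V_i,\lambda'\rangle$ takes the same value for all occupancy densities $\lambda'$. Moreover $\mathcal H(\lambda')=-\langle\log(q\pi),\lambda'\rangle-\mathrm{KL}(\lambda'\|q\pi)$. Together these give

$$f_i(\lambda')=J_i+\langle A_i,\lambda'\rangle-\langle e_i,\lambda'-\lambda\rangle-\tau_i\mathrm{KL}(\lambda'\|q\pi).\tag{8}$$

**(2) The size of the step.** Fix $s$ and let $\Lambda(t)=\log\mathbb E_\pi e^{tA_y}$, so that $\Lambda(0)=\Lambda'(0)=0$. The two divergences between the action distributions at $s$ are

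$$z(s):=\mathrm{KL}(\pi\|\pi^+)=\Lambda(\eta)=\int_0^\eta(\eta-t)\Lambda''(t)\,dt,\qquad\kappa(s):=\mathrm{KL}(\pi^+\|\pi)=\int_0^\eta t\Lambda''(t)\,dt.$$

We have $0\le\Lambda''\le G^2$ and $|\Lambda'''|\le2G\Lambda''$. Hence $0\le z\le\eta^2G^2/2$ and $z\le e^{2\eta G}\kappa\le2\kappa$. Let $\bar z$ and $\bar\kappa$ be the means under $\mu$. Since $\eta A_y=\log(\pi^+/\pi)+z$,

$$\Psi_y=J_y+\frac{\bar\kappa+\bar z}\eta,\qquad\langle A_y,\lambda^\circ\rangle=\frac{D-D^++\langle z,\lambda^\circ\rangle}\eta.\tag{9}$$

**(3) The comparator.** Apply (4) and (7) with $g=-4\Gamma e_y$. This function is nonpositive, so $e^g-1\le g+g^2/2$, and

$$\langle e_y,\lambda-\lambda^\circ\rangle\le\tfrac14D+2\Gamma E.$$

Apply them again with $g=4\Gamma z/\eta\in[0,\frac14]$, for which $e^g-1\le\frac54g$. This gives

$$\frac{\langle z,\lambda^\circ\rangle}\eta\le\frac D4+\frac{5\bar z}{4\eta}\le\frac D4+\frac{\bar z}\eta+\frac{\bar\kappa}{2\eta}.$$

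Also $\tau_y\mathrm{KL}(\lambda^\circ\|q\pi)\ge D$ by the chain rule. Averaging (8) over $y$ and using (9), we obtain

$$\Phi(\lambda^\circ)\le f_y(\lambda^\circ)\le\Psi_y-\frac{\bar\kappa}{2\eta}+\Big(\frac1\eta-\frac12\Big)D-\frac{D^+}\eta+2\Gamma E.\tag{10}$$

**(4) The new policy.** Let $g_i=\mathbb E_{\pi^+}A_i$, a function of $s$ alone. By (8),

$$f_i(\lambda^+)=\Psi_i+\langle g_i,\lambda^+-\lambda\rangle-\langle e_i,\lambda^+-\lambda\rangle-\tau_i\mathrm{KL}(\lambda^+\|q\pi).$$

By (5) and (7), $\mathrm{Hel}^2(\lambda,\lambda^+)\le\Gamma\bar z\le2\Gamma\bar\kappa$. Since $\mathbb E_\pi A_i=0$, Pinsker's inequality gives $\|g_i\|_\lambda\le G\sqrt{2\bar\kappa}$. Then (6) yields

$$|\langle g_i,\lambda^+-\lambda\rangle|\le6G\Gamma\bar\kappa,\qquad|\langle e_i,\lambda^+-\lambda\rangle|\le4G\Gamma\bar\kappa+E.$$

Next, $\lambda^+/(q\pi)\le e^{2\ell+1}$ and $\mathrm{Hel}^2(\lambda,q\pi)\le\varepsilon_{\rm den}$. By (5) and the triangle inequality,

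$$\tau_i\mathrm{KL}(\lambda^+\|q\pi)\le20\beta\ell\,(2\Gamma\bar\kappa+\varepsilon_{\rm den})\le G\Gamma\bar\kappa+G\varepsilon_{\rm den}.$$

As $11G\Gamma\le1/(2\eta)$, minimizing over $i$ and applying Lemma A.3 gives

$$\Phi(\lambda^+)\ge\Psi_y-\frac{\bar\kappa}{2\eta}-E-G\varepsilon_{\rm den}-\varepsilon_{\rm mc}.$$

Subtracting this from (10) proves the claim. ∎

**Proof of Theorem 5.2.** Each estimator call uses a batch that is independent of its argument, given the current policy. A union bound therefore shows that, with the stated probability, Proposition B.1 applies at every iteration. Taking $\pi^\circ=\pi^{(k)}$ proves the second claim.

For the first claim, let $\zeta\in(0,1]$ and choose $\pi^\circ$ with $\Phi(\lambda^\circ)\ge\Phi^*-\zeta$. Write $D_k=D(\pi^\circ\|\pi^{(k)})$. The uniform policy has $\mathcal H\ge-\ell$ and $\mathcal R\le2+\ell$. Hence $\mathcal H(\lambda^\circ)\ge\Phi(\lambda^\circ)\ge-5\beta\ell$, and $D_0\le3U+5\beta\ell\le G$.

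The left side of Proposition B.1 is at least $-\zeta$, so

$$D_{k+1}\le(1-\eta/2)D_k+\eta(\Delta+\zeta),\qquad\text{and thus}\qquad D_k\le(1-\eta/2)^kG+2(\Delta+\zeta).$$

Applying the proposition at $k=N-1$ gives

$$\Phi^*-\zeta-\Phi(\lambda^{(N)})\le\eta^{-1}\big(Ge^{-\eta N/2}+2\Delta+2\zeta\big).$$

Let $\zeta\to0$. ∎

This proof uses only the regularity of $\pi^{(0)}$. It therefore also applies when OEP is restarted from one of its iterates with new feasible budgets.

## Appendix C. Estimators and Final Rates

**Lemma C.1 (Regression).** Let $\mathcal S\times\mathcal A$ be split into $M$ blocks, and let $\phi$ be a known map into the Euclidean unit ball of $\mathbb R^r$. Let $|V|\le1$. Suppose that on each block $C$ we have $|PV-\theta_C^\top\phi|\le\zeta$ for some $\|\theta_C\|\le\Theta$. Put $R=\lceil\log_2(2/\delta_0)\rceil$ and $\iota=\log(4rMR/\delta_0)$. From one batch we can compute $W$, depending only on the block and on $\phi$, such that with probability $1-\delta_0$,

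$$W\ge PV,\qquad\|W-PV\|_{\lambda^\pi}^2=O\big(r\zeta^2+rMR(\Theta^2+r\iota)/B\big).$$

*Proof.* Split the batch into $R$ groups of size $n=\lfloor B/R\rfloor$, and consider one group. Let $n_C$ count its points $x_j\in C$, and put $\phi_j=\phi(x_j)$. Define

$$\Sigma_C=I+\sum_{x_j\in C}\phi_j\phi_j^\top,\qquad\hat\theta_C=\Sigma_C^{-1}\sum_{x_j\in C}\phi_jV(s_j').$$

Separating the ridge term, the approximation error and the noise gives

$$\|\hat\theta_C-\theta_C\|_{\Sigma_C}\le\varrho_C:=\Theta+\zeta\sqrt{n_C}+\sqrt{2r\iota}.$$

For the noise, condition on the $x_j$ and apply Hoeffding's inequality to each coordinate of $\Sigma_C^{-1/2}\sum_j\phi_j(V(s'_j)-PV(x_j))$. The squared weights sum to at most one, so the bound holds for all blocks and groups with probability $1-\delta_0/2$. On this event, with $\omega=\zeta+\varrho_C\|\phi\|_{\Sigma_C^{-1}}$,

$$PV\le\hat\theta_C^\top\phi+\omega\le PV+2\omega.$$

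To bound $\omega$, add an independent test point, and let $\widetilde\Sigma_C$ use all $n+1$ points. Deleting any one point leaves a matrix that dominates $\widetilde\Sigma_C/2$. Also $\sum_{x_j\in C}\|\phi_j\|^2_{\widetilde\Sigma_C^{-1}}\le r$. Exchangeability then gives

$$\mathbb E\|\omega\|_{\lambda^\pi}^2\le4\zeta^2+8r\zeta^2+\frac{8rM(\Theta^2+2r\iota)}{n+1}.$$

By Markov's inequality and independence, some group has $\|\omega\|^2_{\lambda^\pi}$ at most twice this bound, with probability $1-\delta_0/2$. Let $W$ be the pointwise minimum of the $R$ upper bounds. ∎

**Lemma C.2 (Density).** Let $\mathcal E$ be a known $r$-dimensional space of bounded functions that contains the constants. Suppose the density $\mu\le L$ is within $\zeta\in(0,1/3]$ of $\mathcal E$ in sup norm. Let $q$ maximize the likelihood of $B$ samples from $\mu$ over the convex set

$$\mathcal Q=\Big\{q\in\mathcal E:\ \int q=1,\ \ \zeta/2\le q\le L+1\Big\}.$$

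With probability $1-\delta_0$,

$$\mathrm{Hel}^2(\mu,q)=O\big(\zeta+(r\log(L/\zeta)+\log(1/\delta_0))/B\big).$$

*Proof.* Take $g\in\mathcal E$ with $|g-\mu|\le\zeta$. The normalization of $g+2\zeta$ lies in $\mathcal Q$ and is at least $e^{-3\zeta}\mu$.

Let $\mathcal N\subset\mathcal Q$ be a sup-norm $\zeta^2/4$-net, with $\log|\mathcal N|=O(r\log(L/\zeta))$. Its element $q'$ nearest to $q$ satisfies $q'\ge e^{-\zeta}q$. Hence $\sum_j\log(q'/\mu)(s_j)\ge-4B\zeta$.

For any fixed density $v$ we have $\mathbb E\sqrt{v/\mu}=1-\frac12\mathrm{Hel}^2(\mu,v)$. Markov's inequality and a union bound over $\mathcal N$ give, with probability $1-\delta_0$,

$$\sum_j\log(q'/\mu)(s_j)\le-B\,\mathrm{Hel}^2(\mu,q')+2\log(|\mathcal N|/\delta_0).$$

Combine the two bounds and use $\mathrm{Hel}^2(q,q')\le\zeta$. ∎

**Proof of Theorem 5.5.** Assumption 5.4 gives $PV\in C^\alpha(L)$ whenever $|V|\le1$. Together with (1), it gives $\mu^\pi\in C^\sigma(L)$ for every $\pi$.

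*Regression.* Use cubes of side $h\asymp B^{-1/(2\alpha+d)}$ as blocks. Refine the action grid into cells of side $h/\lceil h^{-\alpha}\rceil$. Rounding $a$ to the center of its cell changes $PV$ by $O(h^\alpha)$. Let $\phi$ list the normalized monomials of degree below $\alpha$ in the rounded point, with each block rescaled to the unit cube. By Taylor's theorem, Lemma C.1 applies with $r,\Theta=O(1)$, $M=h^{-d}$ and $\zeta=O(h^\alpha)$.

*Density.* Let $\mathcal E$ consist of the piecewise polynomials of degree below $\sigma$ on cubes of side $h'\asymp B^{-1/(\sigma+d_{\mathcal S})}$. Lemma C.2 applies with $r\asymp(h')^{-d_{\mathcal S}}$ and $\zeta\asymp(h')^\sigma$.

Assumption 5.1 therefore holds with

$$\ell=O(\log B),\qquad\varepsilon_{\rm reg}=\widetilde O\big(B^{-2\alpha/(2\alpha+d)}\big),\qquad\varepsilon_{\rm den}=\widetilde O\big(B^{-\sigma/(\sigma+d_{\mathcal S})}\big).$$

Start from the uniform policy. Take $N=\lceil\frac2\eta\log(16\beta\Gamma G^3/\epsilon)\rceil$ and $\delta_0=\delta/(N((m+1)T+2))$. The quantities $G,T,N$ are polynomial in $\Gamma$, $\beta$ and $\log(B/\epsilon)$. Hence a batch size of order (3) makes the right side of (2) at most $\epsilon/\beta$. The total number of rollouts is $N(T+2)B$.

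Finally, $\Phi^*\ge\mathcal H^*$, so $\mathcal H(\lambda^{(N)})\ge\Phi(\lambda^{(N)})\ge\mathcal H^*-\epsilon/\beta$. Assumption 5.3 gives $\Phi\le\mathcal H^*-[\mathcal R]_+$, so $[\mathcal R(\lambda^{(N)})]_+\le\epsilon/\beta$. It then also gives $\mathcal H(\lambda^{(N)})\le\mathcal H^*+\epsilon$. If $m=0$, then $\Phi=\mathcal H$ and $\Delta$ has no term of order $B^{-1/2}$. ∎

**Proof of Corollary 5.6.** Let $v(t)=\sup\{\mathcal H(\lambda^\pi):\mathcal R(\lambda^\pi)\le t\}$. On $[-\xi,\infty)$ this function is concave and nondecreasing, with values in $[-2\ell_0,0]$. It is therefore $\nu$-Lipschitz on $[-\xi/2,\infty)$, where $\nu=4\ell_0/\xi=\beta/4$.

Put $\xi_j=2^{-j}\xi$. Stage $j\ge1$ starts from the last iterate so far and maximizes $\Phi_j=\mathcal H-\beta[\mathcal R+\xi_j]_+$. The Lipschitz bound gives

$$\Phi_j^*=v(-\xi_j),\qquad\Phi_j^*-\Phi_j\ge3\nu[\mathcal R+\xi_j]_+.$$

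Any policy with gap $\Phi_j^*-\Phi_j\le3\nu\xi_j$ is thus feasible for (CME).

Stop after the first stage $J$ with $2\nu\xi_J\le\epsilon$. Take $\ell\ge\ell_0$ and confidence $\delta/J$ per stage. Choose $N$ and $B$ so that both $N\Delta$ and the right side of (2) are at most $\nu\xi_J$. The cost is still (3).

The initial gap in stage $1$ is at most $2\ell_0=\nu\xi_1$. For $j>1$ we have $\Phi_j\ge\Phi_{j-1}$, so the initial gap is at most

$$v(-\xi_j)-v(-\xi_{j-1})+\nu\xi_J\le2\nu\xi_j.$$

By Theorem 5.2, the gap grows by at most $N\Delta\le\nu\xi_j$ within a stage. All iterates are therefore feasible. The last has entropy at least $v(-\xi_J)-\nu\xi_J\ge\mathcal H^*-\epsilon$. ∎

## Appendix D. Proof of Theorem 6.1

The constants $c,C>0$ depend only on $\gamma,\alpha,\sigma$ and the dimensions, and may change from line to line. Here $s_1$ and $a_1$ denote first coordinates.

Let $I(t)$ be the least KL divergence to the uniform law among laws on $\mathcal A$ with $\mathbb E[a_1-\frac12]=t$. It is even, convex and smooth on $(-\frac12,\frac12)$, and it is attained by an exponential tilt. Put $g(s)=s_1-\frac12$ and

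$$\varphi(x)=-\int(1+\gamma xg)\log(1+\gamma xg),\qquad|x|\le\tfrac32.$$

This function is even, smooth and strictly concave. We repeatedly use

$$\mathcal H(\lambda^\pi)=-\int\mu^\pi\log\mu^\pi-\langle\mathbb E_\pi\log\pi,\mu^\pi\rangle.$$

Sections D.2 and D.3 use the vacuous constraint $\mathcal R\equiv-1$.

### D.1 Locating the Constraint Boundary

Let $\mu_0\equiv1$ and $p_\theta(s'|s,a)=1+(\theta+a_1-\frac12)g(s')$, for $\theta\in\{0,\vartheta\}$ with $0<\vartheta\le1/8$. For a policy $\pi$, put $\bar a=\mathbb E_\pi[a_1-\frac12]$. By (1), $\mu^\pi=1+\gamma x_\theta g$, where

$$x_\theta=\theta+\langle\bar a,\mu^\pi\rangle=\frac{\theta+\int\bar a}{1-\gamma\int g\bar a}.$$

Since $|\int g\bar a|\le1/8$, every policy has $x_\vartheta-x_0\ge\vartheta/2$. Impose the constraint

$$\mathcal R(\lambda^\pi)=\langle g,\lambda^\pi\rangle+\frac\gamma{96}=\frac\gamma{12}\Big(x_\theta+\frac18\Big)\le0.$$

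By Jensen's inequality, the largest entropy among policies with $x_\theta=x$ is $F_\theta(x)=\varphi(x)-I(x-\theta)$. This function is concave, and $c\le F_\theta'(-\frac18)\le C$. Thus $\mathcal H^*=F_\theta(-\frac18)$, and Assumption 5.3 holds with $\nu^*=12F'_\theta(-\frac18)/\gamma$.

A policy with $\mathcal R\le\epsilon$ under $\theta=\vartheta$ has $x_0\le-\frac18+12\epsilon/\gamma-\vartheta/2$. For $\vartheta=C\epsilon$ with $C$ large, it loses more than $\epsilon$ entropy under $\theta=0$. The learner must therefore distinguish the two models. Each query contributes KL divergence at most $C\vartheta^2$, so Pinsker's inequality gives $n\ge c\epsilon^{-2}$.

The tilt with mean $-\frac38$ has $\mathcal R\le-\gamma/96$ in both models. The bound thus also applies in the setting of Corollary 5.6, for $\xi\le\gamma/96$ and $\ell_0$ a large enough constant.

### D.2 Learning the Effect of Actions

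Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi(s,a)\,da=0$ for all $s$. Split $\mathcal S\times\mathcal A$ into $M=h^{-d}$ cubes, and let $\psi_j$ be the copy of $\psi$ on cube $j$. For $\rho=h^\alpha$ and $\omega\in\{\pm1\}^M$, set

$$f_\omega=\rho\sum_j\omega_j\psi_j,\qquad\mu_0\equiv1,\qquad p_\omega(s'|x)=1+(1-f_\omega(x))g(s').$$

All Hölder norms are bounded by a constant. With $t=\langle f_\omega,\lambda^\pi\rangle$ and $\rho$ small, we have $\mu^\pi=1+\gamma(1-t)g\in[\frac14,\frac74]$ and

$$\mathcal H(\lambda^\pi)=\varphi(1-t)-\langle\mathbb E_\pi\log\pi,\mu^\pi\rangle.$$

Let $\varsigma=-\varphi'(1)>0$. The policy $\pi=1+\varsigma f_\omega/2$ has $t=\frac\varsigma2\int\mu^\pi f_\omega^2$, and its last term is at most $\frac{\varsigma^2}4\int\mu^\pi f_\omega^2$. By Taylor's theorem, $\mathcal H^*\ge\varphi(1)+2c_1\rho^2$ for a constant $c_1>0$. Choose $h$ such that $\epsilon\le c_1\rho^2\le2\epsilon$.

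Suppose $\pi$ is $\epsilon$-optimal for $\omega$, and put $K=\int\pi\log\pi$ over $\mathcal S\times\mathcal A$. Concavity of $\varphi$ and Pinsker's inequality give

$$c_1\rho^2\le\varsigma t-K/4,\qquad t=\int\mu^\pi(\pi-1)f_\omega\le2\rho\sqrt{2K}.$$

Hence $K\le C\rho^2$ and $c\rho^2\le t\le C\rho^2$.

Let $v=(\pi-1)\mathbf 1\{\pi\le2\}$. The inequality $x\log x-x+1\ge c\min\{(x-1)^2,|x-1|\}$ shows that both $\int v^2$ and $\int|\pi-1-v|$ are at most $CK$. Replacing $\mu^\pi$ by $1+\gamma g$ and $\pi-1$ by $v$ therefore changes $t$ by $O(\rho^3)$. With $T_j=\rho\int(1+\gamma g)v\psi_j$, we obtain

$$\sum_j\omega_jT_j\ge c\rho^2,\qquad\sum_jT_j^2\le\frac{C\rho^2}M\int v^2\le\frac{C\rho^4}M.$$

The numbers $T_j$ depend only on $\pi$. By Hoeffding's inequality, any fixed policy is $\epsilon$-optimal for at most a fraction $e^{-cM}$ of all $\omega$.

Draw $\omega$ uniformly. Let $\mathbb P$ be the joint law of $\omega$ and the learner's transcript, and let $\mathbb Q$ be the law when queries are instead answered with $f\equiv0$. The output is $\epsilon$-optimal for $\omega$ with probability at least $3/4$ under $\mathbb P$ and at most $e^{-cM}$ under $\mathbb Q$. Data processing and the chain rule give

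$$\tfrac34cM-\log2\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cn\rho^2.$$

Thus $n\ge cM/\rho^2\ge c\epsilon^{-1-d/(2\alpha)}$.

### D.3 Comparing Two Rarely Visited Regions

**(1) The instances.** Fix disjoint closed cubes $S_0,S_1,S_+,S_-\subset\mathcal S$ supporting smooth densities $\phi_0,\phi_1,\phi_+,\phi_-$. Let $\phi_-$ be a translate of $\phi_+$, with $\phi_\pm\equiv1$ on corresponding subcubes $S'_\pm$. Fix a smooth $\chi:\mathcal S\to[0,1]$ that equals $1$ on $S_1$ and $0$ on the other three cubes. Fix also a nonzero smooth $\psi$ supported in $(0,1)^{d_{\mathcal S}}$, with $0\le\psi\le1$.

Put $k=\lceil\log(1/\epsilon)\rceil$, $K=k^3$ and $\rho=C_\star\epsilon$, where the constant $C_\star$ is chosen below. Split each $S'_\pm$ into $M\asymp(\rho K)^{-d_{\mathcal S}/\sigma}$ equal cubes, carrying copies $\psi_j^\pm$ of $\psi$. For heights $\omega_j^\pm\in[0,K]$, define

$$v=\sum_{j,\pm}\omega_j^\pm\psi_j^\pm,\qquad\bar p=\frac{\phi_0+\rho v}{1+\rho\int v},\qquad\mu_0=(1-\Gamma\rho)\phi_0+\Gamma\rho\,\phi_1,$$

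$$p(\cdot|s,a)=(1-\chi(s))\,\bar p+\chi(s)\big(a_1\phi_++(1-a_1)\phi_-\big).$$

The choice of $M$ bounds all Hölder norms by a constant.

**(2) Reduction to one decision.** The chain stays in the four cubes and can be in $S_1$ only at time zero. Hence $\mu^\pi$ gives $S_1$ mass $\rho$. Let $t=\langle\mathbb E_\pi[a_1-\frac12],\phi_1\rangle$, which depends only on the policy. Outside $S_+\cup S_-$, the density $\mu^\pi$ does not depend on $\pi$. On that set it equals $\gamma\rho\,\Xi_t$, where

$$\Xi_t=(\tfrac12+t)\phi_++(\tfrac12-t)\phi_-+\zeta v,\qquad\zeta=\frac{1-\rho}{1+\rho\int v}=1-O(\rho K).$$

The mass of $\Xi_t$ does not depend on $t$. Up to an additive term independent of $t$, the best entropy for a given $t$ is therefore $\rho F(t)$, where

$$F(t)=-\gamma\int\Xi_t\log\Xi_t-I(t).$$

The function $F$ is concave. For $|t|\le\frac14$ we have $\Xi_t\ge\phi_\pm/4$, so $F''\ge-C$ there. With $\Upsilon(u)=\int\log(1+2u\psi)$, translation symmetry gives

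$$F'(0)=\frac{\gamma|S'_+|}M\sum_j\big[\Upsilon(\zeta\omega_j^-)-\Upsilon(\zeta\omega_j^+)\big].$$

Since $|\Upsilon(\zeta u)-\Upsilon(u)|\le|\log\zeta|$, replacing $\zeta$ by $1$ changes this quantity by $o(1)$.

**(3) Two priors.** Suppose a polynomial of degree at most $k$ were within $\Upsilon(1)/3$ of $\Upsilon$ on $[0,K]$. It would be bounded by $O(\log K)$ there. By the Markov brothers' inequality, its derivative would be $O(k^2\log K/K)=o(1)$. Yet it must rise by at least $\Upsilon(1)/3>0$ between $0$ and $1$. So no such polynomial exists for small $\epsilon$.

By the Hahn–Banach and Riesz theorems, some signed measure of total mass one in absolute value annihilates these polynomials and integrates $\Upsilon$ to at least $\Upsilon(1)/3$. Doubling its positive and negative parts gives laws $\Pi_1,\Pi_0$ on $[0,K]$. They have the same first $k$ moments, and $\mathbb E_{\Pi_1}\Upsilon-\mathbb E_{\Pi_0}\Upsilon\ge\frac23\Upsilon(1)$.

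Under the first prior, draw all $\omega_j^-\sim\Pi_1$ and $\omega_j^+\sim\Pi_0$ independently. Under the second, swap the two laws. Since $M\gg\log^2K$, Chebyshev's inequality gives $F'(0)\ge c$ with probability $1-o(1)$ under the first prior.

On that event $F(t)\le F(0)$ for $t\le0$, while $\max F\ge F(0)+c_2$ for a constant $c_2>0$ independent of $C_\star$. Take $C_\star=2/c_2$. Every $\epsilon$-optimal policy then has $t>0$. Symmetrically, it has $t<0$ under the second prior. A successful learner thus identifies the prior with probability at least $\frac34-o(1)$.

**(4) Indistinguishability.** Let $n=\lfloor M/(4\rho K)\rfloor$. Each query can be answered using one fresh sample from $\bar p$ and known quantities. A Poisson process of intensity $2n(\phi_0+\rho v)$ supplies $n$ such samples with probability $1-o(1)$.

The law of this process depends on the heights only through the counts in the $2M$ small cubes. Under either prior these counts are independent. Each is Poisson with random mean $\varpi\omega_j^\pm$, where $\varpi\le2n\rho/M\le1/(2K)$. Expand

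$$\mathbb E\,\frac{e^{-\varpi\omega}(\varpi\omega)^x}{x!}=\sum_{l\ge0}\frac{(-1)^l\varpi^{x+l}\,\mathbb E\,\omega^{x+l}}{x!\,l!}.$$

The terms with $x+l\le k$ agree under $\Pi_0$ and $\Pi_1$. The two laws of one count are therefore at $\ell_1$ distance at most

$$\sum_{r>k}\frac{(2\varpi K)^r}{r!}\le\frac2{(k+1)!}.$$

The total distance is at most $4M/(k+1)!=o(1)$, because $M=e^{O(k)}$. This contradicts (3). Any successful learner thus needs more than

$$\lfloor M/(4\rho K)\rfloor\asymp\big(\epsilon\log^3\tfrac1\epsilon\big)^{-1-d_{\mathcal S}/\sigma}$$

queries, which completes the proof of Theorem 6.1. ∎
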